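# ASYMPTOTIC LINEARITY AND NORMALITY OF L-STATISTICS: AN EXACT CONDITION FOR NON-NEGATIVE WEIGHTS AND MONOTONE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Draw $X_1,\dots,X_N$ independently from the uniform distribution on $(0,1)$. Write $F_N$ for the empirical df and $X_{N1}\le\dots\le X_{NN}$ for the order statistics. This paper concerns

$$T_N=N^{-1}\sum_{i=1}^N c_{Ni}\,g(X_{Ni}),\tag{1.1}$$

where $g$ is left continuous and has bounded variation on compact subsets of $(0,1)$. Taking a quantile function for $g$ gives a sample from an arbitrary df.

The weights come from a signed measure $\nu$ of finite variation on compact subsets of $(0,1)$. For $1<i<N$ we set $c_{Ni}=N\nu((i-1)/N,i/N]$, while $c_{N1}$ and $c_{NN}$ are unrestricted. Let $\nu_N$ consist of $\nu$ restricted to $(1/N,1-1/N]$, mass $c_{N1}/N$ at $1/(2N)$, and mass $c_{NN}/N$ at $1-1/(2N)$. Then $T_N=\int g\circ F_N^{-1}\,d\nu_N$, and we put $\mu_N=\int g\,d\nu_N$. We speak of the *monotone case* when $\nu$, $c_{N1}$ and $c_{NN}$ are non-negative and $g$ is non-decreasing.

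Call $T_N$ *linearly normal*, with norming $b_N>0$, if

$$N^{1/2}(T_N-a_N)/b_N=N^{-1/2}\sum_{i=1}^NY_N(X_i)+o_p(1)\tag{1.2}$$

for some constants $a_N$ and some $Y_N(X_1)$ with mean 0 and variance 1 that satisfy Lindeberg's condition. The left side is then asymptotically $N(0,1)$.

Shorack [15] obtains such an approximation by differentiating $g$, and most later authors obtain it by differentiating $\nu$. We work with a difference quotient of the pair. Let $v(t)=t(1-t)$, and let $\Psi$ satisfy $\Psi(b)-\Psi(a)=\nu(a,b]$. For $h\ne0$ put

$$\kappa_h(dt)=1\{v(t)\ge4h^2\}\,\frac{\Psi(t+h\,v(t)^{1/2})-\Psi(t)}{h\,v(t)^{1/2}}\,dg(t).\tag{1.3}$$

Let $\kappa_h^*$ be built in the same way from the variation measures $|\nu|$ and $|dg|$. For a signed measure $\kappa$ define

$$K_\kappa(u)=\int[1\{t<u\}-(1-t)]\,d\kappa(t),\qquad \|\kappa\|^2=\iint(s\wedge t-st)\,d\kappa(s)\,d\kappa(t).$$

Thus $K_\kappa(X_1)$ has mean 0 and variance $\|\kappa\|^2$. Write $\sigma(h)=\|\kappa_h\|$ and $\sigma_N=\sigma(N^{-1/2})$. Our conditions are the following.

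**(C1)** $\sigma(h)>0$ for small $h>0$, and $\|\kappa_{xh}-\kappa_h\|=o(\sigma(h))$ as $h\downarrow0$ for every $x\ne0$.

**(C2)** For every integer $k\ge1$, both
$$N^{1/2}\,|\nu_N|(0,\tfrac kN]\;|dg|[\tfrac1{kN},\tfrac kN]\quad\text{and}\quad N^{1/2}\,|\nu_N|(1-\tfrac kN,1)\;|dg|[1-\tfrac kN,1-\tfrac1{kN}]$$
are $o(\sigma_N)$.

The first says that the influence function $K_{\kappa_h}$ varies slowly in $L^2$. The second says that the extreme order statistics are negligible.

The main result, Theorem 6.1, is that *in the monotone case $T_N$ is linearly normal if and only if (C1) and (C2) hold*. No density, continuity, growth or moment assumption is placed on $\nu$ or $g$, and both may be singular. In the monotone case the two conditions are also equivalent to mere convergence in law to a normal limit, provided the norming is the smallest that Hájek's projection allows. This determines exactly when $N^{1/2}(T_N-a_N)$ is asymptotically normal with the classical variance, whenever that variance is defined, finite and positive (Theorem 7.1).

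For signed weights or non-monotone $g$ we prove sufficiency only, under one further condition. Normal limits with a larger norming do occur (Example 8.3), and we do not characterize them.

Sections 2 and 3 are preparatory. Sufficiency is proved in Section 4 and necessity in Section 5, both for triangular arrays, and Section 6 combines them. Section 7 treats the norming $N^{1/2}$ and Section 8 gives examples. The closest earlier result is that of Mason and Shorack [14]; it is discussed with other related work in Section 9.

**2. An identity for $T_N$.** In Sections 2–5 we allow $g=g_N$ to depend on $N$, and $\nu_N$ may be any finite signed measure on $[1/(2N),1-1/(2N)]$. Every array of weights arises in this way. An array is *monotone* if $\nu_N\ge0$ and $g_N$ is non-decreasing. Put

$$Z_N(t)=N^{1/2}[F_N(t)-t]/v(t)^{1/2},\qquad \chi(z,x)=1\{x\le z\}-1\{x\le0\}.$$

For a signed measure $\Gamma$ on $(0,1)\times\mathbb R$ let

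$$U_N(\Gamma)=\iint\chi(Z_N(t),x)\,\Gamma(dt,dx).$$

Let $\Lambda_N$ be the image of $N^{1/2}dg_N(t)\,\nu_N(ds)$ under $(t,s)\mapsto(t,\,N^{1/2}(s-t)/v(t)^{1/2})$. For a finite measure $\kappa$ let $\kappa^\circ(dt,dx)=v(t)^{1/2}\kappa(dt)\,dx$.

**Lemma 2.1.** *Almost surely*

$$N^{1/2}(T_N-\mu_N)=-U_N(\Lambda_N),\qquad N^{-1/2}\sum_iK_\kappa(X_i)=-U_N(\kappa^\circ).$$

**Proof.** Since $t<F_N^{-1}(s)$ if and only if $F_N(t)<s$,

$$g_N(F_N^{-1}(s))-g_N(s)=-\int[1\{s\le F_N(t)\}-1\{s\le t\}]\,dg_N(t).$$

Integrate with respect to $\nu_N$. Only a compact set of $t$ contributes, so Fubini's theorem applies. For the second identity use $\int\chi(z,x)\,dx=z$. □

**3. Notation and a variance bound.** With $\ell(t)=\log(t/(1-t))$,

$$s\wedge t-st=[v(s)v(t)]^{1/2}e^{-|\ell(s)-\ell(t)|/2}.\tag{3.1}$$

The kernel is positive, so $\|\cdot\|$ is increasing on non-negative measures and $\|\kappa\|\le\||\kappa|\|\le\int v^{1/2}d|\kappa|$. Splitting $(0,1)$ at $\frac12$ gives

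$$\beta(0,1)\le3a^{-1/2}\|\beta\|\quad\text{if }\beta\ge0\text{ is carried by }\{v\ge a\}.\tag{3.2}$$

**Definition 3.1.** Let $\kappa_{N,x}$ be the measure (1.3) formed from $(\nu_N,g_N)$ with $h=xN^{-1/2}$ and restricted to $\{Nv\ge4\}$. Define $\kappa^*_{N,x}$ likewise. Put $\kappa_N=\kappa_{N,1}$ and $\sigma_N=\|\kappa_N\|$, which agrees with Section 1.

Let $D_x=(0,x]$ for $x>0$ and $D_x=(x,0]$ for $x<0$. On $\{Nv\ge4\max(1,x^2)\}$,

$$\Lambda_N(dt\times D_x)=|x|v^{1/2}\kappa_{N,x}(dt),\qquad|\Lambda_N|(dt\times D_x)=|x|v^{1/2}\kappa^*_{N,x}(dt).\tag{3.3}$$

**Definition 3.2.** Let $R_N=\{(t,x):Nv(t)\ge4,\ |x|\le(Nv(t))^{1/2}/4\}$. Throughout, $M$ runs through $1,2,4,\dots$, and $R_N(M)=R_N\cap\{-M<x\le M\}$. Let $S_N$ and $S_N(M)$ be the integrals of $\chi(Z_N(t),x)$ with respect to $\Lambda_N$ over $R_N$ and $R_N(M)$. The *projection* of an rv $V$ is $\sum_iE[V-EV\mid X_i]$. Let $\tau_N(M)$ be the standard deviation (sd) of the projection of $S_N(M)$.

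For arrays we use three conditions.

**(A1)** $\sigma_N>0$ for large $N$, and $\|\kappa_{N,x}-\kappa_N\|=o(\sigma_N)$ for every $x\ne0$.

**(A2)** Condition (C2) holds with $g_N$ in place of $g$.

**(A3)** For some $C$ and all large $N$, $\|\kappa^*_{N,x}\|\le Ce^{|x|}\sigma_N$ for all $|x|\ge1$.

If $t\le\frac12$, $4\le Nv(t)<A$ and $|s-t|\le v(t)/2$, then $4/N\le t\le2A/N$ and $s\le3A/N$. The right end is symmetric. Hence (A2) gives, for every $A$ and uniformly in $x\neq0$,

$$|\Lambda_N|(R_N\cap\{Nv<A\})=o(\sigma_N),\qquad |x|\int_{Nv<A}v^{1/2}d\kappa^*_{N,x}=o(\sigma_N).\tag{3.4}$$

**Lemma 3.1.** (i) *Let $s\le t$. If $\xi$ is determined by $F_N$ on $(0,s]$ and $\xi'$ by $F_N$ on $[t,1)$, then $|\mathrm{Corr}(\xi,\xi')|\le e^{-(\ell(t)-\ell(s))/2}$.*

(ii) *For $(t,x)\in B$ let $\xi(t,x)$ be jointly measurable and determined by $\{F_N(u):|\ell(u)-\ell(t)|\le1\}$, with $E\xi(t,x)^2\le\eta^2$. If the $t$-marginal of $|\Gamma|$ on $B$ is at most $v^{1/2}\beta$, then*

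$$\mathrm{sd}\iint_B\xi\,d\Gamma\le2\eta\|\beta\|.$$

**Proof.** By the Markov property of $F_N$ it is enough in (i) to treat a function of $F_N(s)$ and a function of $F_N(t)$. Expand the first in the orthonormal products $\prod_{i\in I}(1\{X_i\le s\}-s)/v(s)^{1/2}$, $I\subset\{1,\dots,N\}$, and the second in the corresponding products at $t$. Products with different index sets are orthogonal. By (3.1), those with the same $I$ have inner product $e^{-|I|(\ell(t)-\ell(s))/2}$. The Cauchy–Schwarz inequality gives (i).

It follows that $|\mathrm{Cov}(\xi(s,x),\xi(t,x'))|\le e\,\eta^2e^{-|\ell(s)-\ell(t)|/2}$. Integrating and using (3.1) gives (ii). □

**4. Limiting distribution of $T_N$ for arrays.**

**Theorem 4.1.** *Suppose that an array, not necessarily monotone, satisfies (A1), (A2) and (A3). Then $T_N$ is linearly normal with*

$$b_N=\sigma_N,\qquad a_N=\mu_N-N^{-1/2}ES_N,\qquad Y_N=K_{\kappa_N}/\sigma_N.\tag{4.1}$$

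*Moreover $\lim_{M\to\infty}\limsup_N|\tau_N(M)/\sigma_N-1|=0$.*

**Proof.** Dividing $g_N$ by $\sigma_N$, assume $\sigma_N=1$. Put $L_N=U_N(\kappa_N^\circ)$.

*Step 1: $U_N(\Lambda_N)-S_N\to_p0$.* Apply Doob's inequality to the reverse martingale $F_N(t)/t$ and to its mirror image. With probability at least $1-C/A$ we have $|F_N(t)-t|<v(t)/4$ throughout $\{Nv\ge A\}$. On this event the two integrals agree over $\{Nv\ge A\}$.

By (3.4) the part of $S_N$ over $\{Nv<A\}$ is $o(1)$. For the corresponding part of $U_N(\Lambda_N)$ take $k\ge2A$. Suppose that $X_{N1}>1/(kN)$, that $F_N(2A/N)\le k/N$, and that the mirror inequalities hold. Then this part is bounded by the sum of the two quantities in (A2). The probability of these inequalities tends to 1 as $k\to\infty$, uniformly in $N$.

*Step 2: large $x$.* On $R_N$, Bernstein's inequality gives

$$P\{\chi(Z_N(t),x)\ne0\}\le e^{-x^2/3}.\tag{4.2}$$

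If $(t,x)\in R_N$ and $x\in D_{\pm2^k}\setminus D_{\pm2^{k-1}}$, then $Nv(t)\ge4\cdot4^k$, so (3.3) applies to $D_{\pm2^k}$. Lemma 3.1 and (A3) give

$$\mathrm{sd}(S_N-S_N(M))\le C\sum_{2^k>M}2^k\exp(2^k-4^k/24).\tag{4.3}$$

The right side tends to 0 as $M\to\infty$.

*Step 3: bounded $x$.* We show that

$$\limsup_N\,\mathrm{sd}(S_N(M)-L_N)\le C/M.\tag{4.4}$$

Fix $A\ge16M^2$ and let $B=\{Nv\ge A\}\times(-M,M]\subset R_N(M)$. By (3.4), $S_N(M)$ differs from $\iint_B\chi\,d\Lambda_N$ by a uniformly $o(1)$ amount. Also $EZ_N(t)^4\le4$ on $\{Nv\ge4\}$, so that $E(|Z_N(t)|-M)_+^2\le4/M^2$. Hence (3.4), Lemma 3.1 and (A3) show that $L_N-\iint_B\chi\,d\kappa_N^\circ$ has sd at most $C/M+o(1)$. It remains to treat $\iint_B\chi\,d\Gamma_N$, where $\Gamma_N=\Lambda_N-\kappa_N^\circ$.

Fix an integer $n$. For $k\in\mathbb Z$ let $t_k=\ell^{-1}(k/n)$ and $w_k(t)=(1-|n\ell(t)-k|)_+$, so that $\sum_kw_k=1$. Put $x'=\lceil nx\rceil/n$ and

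$$\tilde\chi(t,x)=\sum_kw_k(t)\,\chi(Z_N(t_k),x').$$

If $w_k(t)>0$, then $E(Z_N(t)-Z_N(t_k))^2\le1/n$ by (3.1). The variables $\chi(Z_N(t),x)$ and $\chi(Z_N(t_k),x')$ can differ only if $|Z_N(t)-Z_N(t_k)|>n^{-1/3}$ or $|Z_N(t)-x|\le2n^{-1/3}$. By the Chebyshev and Berry–Esseen inequalities, on $B$ this has probability at most $C(n^{-1/3}+A^{-1/2})$. Lemma 3.1, (3.3) and (A3) therefore give

$$\mathrm{sd}\iint_B(\chi-\tilde\chi)\,d\Gamma_N\le C_M(n^{-1/6}+A^{-1/4}).\tag{4.5}$$

For $-nM<j\le nM$ define $\beta_j$ by

$$v^{1/2}\beta_j(dt)=1\{Nv\ge A\}\,\Gamma_N(dt\times((j-1)/n,j/n]).$$

By (3.3), $\beta_j$ is a fixed linear combination of at most two measures $1\{Nv\ge A\}(\kappa_{N,x}-\kappa_N)$. Thus $\|\beta_j\|\to0$ by (A1) and (3.4). With $\gamma_{jk}=\int w_kv^{1/2}d\beta_j$,

$$\iint_B\tilde\chi\,d\Gamma_N=\sum_j\sum_k\gamma_{jk}\,\chi(Z_N(t_k),j/n).$$

By Lemma 3.1(i), the inner sum has variance at most $C_n\sum_k\gamma_{jk}^2$.

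To bound this, let $f=v^{1/2}\sum_k\gamma_{jk}w_k$, which is a finite sum. Since $\ell'=1/v$, we have $\int_0^1f'(u)^2du\le C_n\sum_k\gamma_{jk}^2$. Also

$$\sum_k\gamma_{jk}^2=\int f\,d\beta_j=-\int_0^1f'K_{\beta_j}\,du\le\Big(\int_0^1f'^2du\Big)^{1/2}\|\beta_j\|.$$

Hence $\sum_k\gamma_{jk}^2\le C_n\|\beta_j\|^2\to0$. Letting $n,A\to\infty$ in (4.5) proves (4.4).

*Step 4: conclusion.* By (4.3) and (4.4), $S_N-ES_N-L_N\to0$ in $L^2$. With Step 1 and Lemma 2.1 this is (1.2). The statement about $\tau_N(M)$ follows from (4.4), because projection is a contraction that fixes $L_N$. Finally, (3.2), (3.4) and (A3) give, for every $A$,

$$\sup|K_{\kappa_N}|\le|\kappa_N|(0,1)\le o(N^{1/2})+C(N/A)^{1/2}.$$

So $\sup|Y_N|=o(N^{1/2})$, and Lindeberg's condition holds. □

**5. Necessity.** We use the weighted approximation of Csörgő, Csörgő, Horváth and Mason [6]. On a suitable space there are Brownian bridges $B_N$ such that

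$$\sup_{1/N\le t\le1-1/N}(Nv(t))^{1/8}\,|Z_N(t)-B_N(t)/v(t)^{1/2}|=O_p(1).\tag{5.1}$$

The same holds with $N^{1/2}(t-F_N^{-1}(t))/v(t)^{1/2}$ in place of $Z_N(t)$. By (3.1), $B_N/v^{1/2}$ is a stationary Ornstein–Uhlenbeck process in the time $y=\ell(t)$.

Let primes refer to a second, independent sample. An *excursion* is a maximal interval $e$ on which $F_N\ne F_N'$. Since $F_N-F_N'$ moves by steps $\pm1/N$, it has a constant sign $\varepsilon_e$ on $e$. The *region* of $e$ is

$$G_e=\{(t,x):t\in e,\ \min(Z_N(t),Z_N'(t))<x\le\max(Z_N(t),Z_N'(t))\}.$$

**Lemma 5.1.** *Let $\Gamma=\Lambda_N-\lambda^\circ$ with $\lambda$ finite. Let $d_j\ge0$ be finitely many constants, and let $E_j$ be events with $P(E_j)\ge p$. Suppose that on $E_j$ some excursion $e_j$ has $|\Gamma(G_{e_j})|\ge d_j$, different $j$ giving different excursions. Then*

$$P\Big\{(U_N(\Gamma)-U_N'(\Gamma))^2\ge\tfrac p4\sum_jd_j^2\Big\}\ge p/24.$$

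**Proof.** We have $U_N(\Gamma)-U_N'(\Gamma)=\sum_e\varepsilon_e\Gamma(G_e)$. Given the pooled sample, all divisions of it into two samples of size $N$ are equally likely. Exchanging the labels of the points in the closure of $e$ reverses $\varepsilon_e$ and leaves $\max(F_N,F_N')$ and $\min(F_N,F_N')$ unchanged. Given these two functions, the $\varepsilon_e$ are therefore independent symmetric signs.

By the Paley–Zygmund inequality, the square of the sum is at least $\frac12\sum_e\Gamma(G_e)^2$ with conditional probability at least $1/12$. Moreover $\sum_e\Gamma(G_e)^2\ge\sum_jd_j^21_{E_j}$. The last variable is at most $\sum d_j^2$ and has mean at least $p\sum d_j^2$. Hence it is at least $\frac p2\sum d_j^2$ with probability at least $p/2$. □

**Theorem 5.1.** *Suppose that the array is monotone and that $T_N$ is linearly normal with norming $b_N$. Then $\sigma_N\sim b_N$, (A2) holds, and*

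$$\|\kappa_{N,x_N}-\kappa_N\|=o(\sigma_N)\quad\text{whenever }x_N\to x\ne0.\tag{5.2}$$

**Proof.** Rescale so that $b_N=1$. Call the left side of (1.2) $V_N$ and the linear term $L_N$.

*Step 1: $Y_N$ may be taken non-decreasing.* By Lindeberg's condition, Winsorizing and recentering $Y_N$ allows us to assume $\sup|Y_N|=o(N^{1/2})$, at the cost of an $o(1)$ change in $L^2$.

The projections of $\arctan V_N$ and $\arctan L_N$ differ by $o(1)$ in $L^2$. Taylor's formula gives

$$N^{1/2}E[\arctan L_N-E\arctan L_N\mid X_1]=(c+o(1))Y_N(X_1)+O\big(N^{-1/2}(1+Y_N(X_1)^2)\big),$$

where $c=E(1+\zeta^2)^{-1}$ and $\zeta$ is $N(0,1)$. The remainder tends to 0 in $L^2$. Since $V_N$ is non-decreasing in $X_1$, it follows that $Y_N$ is within $o(1)$ in $L^2$ of a non-decreasing function.

Winsorize that function at $\pm\sup|Y_N|$ and recenter it. The result is a.e. equal to $K_{\lambda_N}$, where

$$\lambda_N\ge0,\qquad\|\lambda_N\|\to1,\qquad\lambda_N(0,1)=o(N^{1/2}).\tag{5.3}$$

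Put $\Gamma_N=\Lambda_N-\lambda_N^\circ$. By Lemma 2.1,

$$U_N(\Gamma_N)-U_N'(\Gamma_N)\to_p0.\tag{5.4}$$

*Step 2: the extremes.* Fix $k$. Consider the event that each sample has exactly $k$ points in $(0,(k+1)/N]$, those of the first lying below $1/(kN)$ and those of the second above $k/N$. Its probability has a positive limit. On this event there is an excursion with

$$\Gamma_N(G_e)\ge N^{1/2}\nu_N(0,\tfrac kN]\,dg_N[\tfrac1{kN},\tfrac kN]-kN^{-1/2}\lambda_N(0,1).$$

By Lemma 5.1, (5.3) and (5.4), the first term on the right tends to 0. The other end is symmetric. Thus (A2) and (3.4) hold with 1 in place of $\sigma_N$. Using (5.3) again, for every $A$,

$$\|1\{Nv<A\}(\kappa_{N,x_N}+\lambda_N)\|\to0.\tag{5.5}$$

*Step 3: windows.* For a finite $\kappa$ let $m$ be the image of $v^{1/2}\kappa$ under $\ell$, and put

$$Q(\kappa,r)=\int m[y,y+r)^2\,dy=\iint(r-|y-y'|)_+\,dm(y)\,dm(y').$$

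Since $\int_0^\infty e^{-r/2}(r-a)_+dr=4e^{-a/2}$, (3.1) gives

$$\|\kappa\|^2=\tfrac14\int_0^\infty e^{-r/2}Q(\kappa,r)\,dr.\tag{5.6}$$

For $\kappa\ge0$ we also have

$$Q(\kappa,r)\le re^{r/2}\|\kappa\|^2,\qquad Q(\kappa,r)\le\lceil r\rceil^2Q(\kappa,1).\tag{5.7}$$

We claim that $Q(\kappa_{N,x_N}-\lambda_N,r)\to0$ for every $r>0$. Work in the time $y=\ell(t)$, and let $m_N$ and $m_N^0$ correspond to $\kappa_{N,x_N}$ and $\lambda_N$. Write $D_x=(\underline x,\overline x]$. Fix $0<\epsilon<\min(r,|x|,1)/4$, and take $N$ so large that $|x_N-x|<\epsilon$. Put

$$W=[y,y+r),\qquad W^+=[y-\epsilon,y+r+\epsilon],\qquad W^-=[y+\epsilon,y+r-\epsilon].$$

Define two events.

- $E^+(y)$: both $Z_N$ and $Z_N'$ lie in $(\underline x-2\epsilon,\overline x+2\epsilon)$ on $W^+$; $Z_N<Z_N'$ at both ends of $W^+$; and $Z_N'<\underline x-\epsilon$, $Z_N>\overline x+\epsilon$ on the closure of $W$.
- $E^-(y)$: both lie in $(\underline x+\epsilon,\overline x-\epsilon)$ on the closure of $W$; $Z_N<Z_N'$ at both ends of $W$; and $Z_N'<\underline x+2\epsilon$, $Z_N>\overline x-2\epsilon$ on $W^-$.

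Each event contains a uniform ball around a pair of continuous paths, and the Ornstein–Uhlenbeck process has full support. By stationarity and (5.1), there are $p>0$ and $A\ge4(|x|+1)^2$ such that, for large $N$, both events have probability at least $p$ whenever $Nv\ge A$ on $W^+$. Call such $y$ *good*.

Let $y$ be good. On $E^+(y)$ there is an excursion inside $W^+$ whose region contains $W\times D_{x_N}$ and lies in $W^+\times(\underline x-2\epsilon,\overline x+2\epsilon)$. By (3.3),

$$\Gamma_N(G_e)\ge d^+(y):=|x_N|m_N(W)-(|x|+4\epsilon)m_N^0(W^+).$$

On $E^-(y)$ there is an excursion whose region lies in $W\times D_{x_N}$ and contains $W^-\times[\underline x+2\epsilon,\overline x-2\epsilon]$. Hence

$$-\Gamma_N(G_e)\ge d^-(y):=(|x|-4\epsilon)m_N^0(W^-)-|x_N|m_N(W).$$

The windows $W^+$ at the points $y+j(r+1)$, $j\in\mathbb Z$, are disjoint. By Lemma 5.1 and (5.4), the sum of $(d^\pm)_+^2$ over the good points of this progression tends to 0, uniformly in $y$. Integrating over $0\le y<r+1$ gives

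$$\int_{\text{good}}(d^\pm(y))_+^2\,dy\to0.$$

Now

$$|x_N|\,|m_N(W)-m_N^0(W)|\le(d^+)_++(d^-)_++|x|\,m_N^0(W^+\setminus W^-)+5\epsilon\,m_N^0(W^+).$$

By (5.3) and (5.7), the squares of the last two terms have $dy$-integral at most $C_{r,x}\,\epsilon$.

If $y$ is not good, then $W\subset\{Nv<Ae^{r+2}\}$, because $|d\log v/dy|\le1$. Such $y$ contribute $o(1)$ by (5.5) and (5.7). Letting $\epsilon\to0$ proves the claim.

*Step 4: conclusion.* The claim for $r=1$ shows that $Q(\kappa_{N,x_N},1)$ is bounded. By (5.7), $Q(\kappa_{N,x_N}-\lambda_N,r)\le C\lceil r\rceil^2$. Dominated convergence in (5.6) gives $\|\kappa_{N,x_N}-\lambda_N\|\to0$. The choice $x_N=1$ gives $\sigma_N\to1$, and the theorem follows. □

The next result shows when convergence in law already forces linearity.

**Proposition 5.1.** *Suppose that the array is monotone and that $N^{1/2}(T_N-a_N)/b_N\to_dN(0,1)$. Then $\limsup_N\tau_N(M)/b_N\le1$ for every $M$. If $\sup_M\liminf_N\tau_N(M)/b_N=1$, then $T_N$ is linearly normal with norming $b_N$.*

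**Proof.** Assume $b_N=1$ and fix $M$. The projection of $\chi(Z_N(t),x)$ is $p_N(t,x)Z_N(t)$, where $p_N(t,x)=E[Z_N(t);Z_N(t)\ge x]$. So the projection of $S_N(M)$ is $U_N(\lambda_N^\circ)$, where

$$v^{1/2}\lambda_N\text{ is the }t\text{-marginal of }p_N\Lambda_N\text{ on }R_N(M),\qquad\|\lambda_N\|=\tau_N(M).\tag{5.8}$$

Let $x_0=\min(M,(Nv)^{1/2}/4)\ge\frac12$. On $R_N(M)$,

$$p_N\ge x_0\min\big(P\{Z_N>x_0\},\,P\{Z_N<-x_0\}\big).$$

The right side stays above some $c_M>0$ for large $N$. Indeed, every subsequential limit of $Z_N(t_N)$ with $Nv(t_N)\ge4$ is normal or, up to sign, standardized Poisson, and charges both tails in question. Lemma 3.1 now gives $\mathrm{sd}\,S_N(M)\le2\tau_N(M)/c_M$.

Put $V_N=-N^{1/2}(T_N-a_N)$ and $\theta_N=\min(1,2/\tau_N(M))$. Let $H_N=\theta_N(S_N(M)-ES_N(M))$, and let $L_N$ be its projection. Then $EH_N^2$ is bounded and $EH_NL_N=EL_N^2\le4$. Since $\lambda_N$ is carried by $\{Nv\ge4\}$, (3.2) shows that $EL_N^4$ is bounded.

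Take a subsequence along which $(V_N,H_N,L_N)\to_d(V,H,L)$. By uniform integrability, $EL=0$ and $EHL=EL^2=\lim\theta_N^2\tau_N(M)^2$.

By Lemma 2.1, both $V_N-H_N$ and $L_N$ are non-increasing in each $X_i$. Bounded functions of independent variables that are monotone in the same direction have non-negative covariance [8]. Apply this to truncations, pass to the limit, and then remove the truncation. This gives $\mathrm{Cov}(V-H,L)\ge0$. Thus $EVL\ge EL^2$, and

$$0\le E(V-L)^2\le1-EL^2.$$

It follows that $\limsup\tau_N(M)\le1$ and

$$\limsup_NE\min(1,(V_N-L_N)^2)\le1-\liminf_N\tau_N(M)^2.$$

Under the last hypothesis we can therefore let $M$ depend on $N$ so that $V_N-L_N\to_p0$ and $EL_N^2\to1$. Then $L_N\to_dN(0,1)$, and Feller's converse supplies Lindeberg's condition. □

**6. A fixed weight measure.** We return to the setting of Section 1. Here the growth condition (A3) can be derived, because large values of $x$ at one sample size correspond to moderate values at a smaller one.

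**Theorem 6.1.** (i) *In the monotone case the following are equivalent.*

(a) *(C1) and (C2) hold.*

(b) *$T_N$ is linearly normal.*

(c) *There are $a_N$ and $b_N>0$ such that $N^{1/2}(T_N-a_N)/b_N\to_dN(0,1)$ and $\sup_M\liminf_N\tau_N(M)/b_N\ge1$.*

*When they hold, $\sigma$ is slowly varying at 0, the norming in (b) and (c) satisfies $b_N\sim\sigma_N$, and (1.2) holds with the choices (4.1).*

(ii) *For signed $\nu$ and general $g$, (1.2) holds with the choices (4.1) under (C1), (C2) and*

**(C3)** $\|\kappa_h^*\|+\|\kappa_{-h}^*\|=O(\sigma(h))$ *as* $h\downarrow0$.

**Proof.** We prove (ii) by checking (A1) and (A3). The function $\sigma$ is measurable, and by (C1) it is slowly varying. Hence $\sigma(xh)/\sigma(h)\to1$ locally uniformly in $x>0$, and there is an $h_0$ with

$$\sigma(h')\le2(h'/h)\sigma(h)\qquad(0<h\le h'\le h_0);$$

see [2, Theorems 1.2.1 and 1.5.6].

Let $h=N^{-1/2}$ and $|x|\ge1$. Then $\kappa_{N,x}=\kappa_{xh}$ and $\kappa^*_{N,x}=\kappa^*_{xh}$, so (A1) holds for these $x$. If $|x|h\le h_0$, then (C3) gives $\|\kappa^*_{xh}\|\le C|x|\sigma(h)$. The same bound holds if $|x|h>h_0$, because $\|\kappa_u^*\|$ is bounded on $\{|u|\ge h_0\}$ and $|x|\sigma(h)\ge\sigma(h_0)/2$. This proves (A3).

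For $0<|x|<1$ we have $\kappa_{N,x}=1\{Nv\ge4\}\kappa_{xh}$. The omitted part has norm at most

$$(|x|h)^{-1}\,|\nu|[2x^2/N,12/N]\;|dg|[4x^2/N,8/N]$$

plus the mirror term. By (C2) at sample size $\lceil N/x^2\rceil$ and slow variation, this is $o(\sigma_N)$. So (A1) holds, and Theorem 4.1 gives (ii).

In the monotone case $\kappa_h^*=\kappa_h$, so (C3) follows from (C1) with $x=-1$. Theorem 4.1 then shows that (a) implies (b) and (c). By Proposition 5.1, (c) implies (b).

Assume (b). Theorem 5.1 gives (C2) and $b_N\sim\sigma_N$. For $h\downarrow0$ put $N=\lceil h^{-2}\rceil$. If $|x|\ge1$, then $\kappa_{xh}=\kappa_{N,\,xhN^{1/2}}$, and (5.2) gives $\|\kappa_{xh}-\kappa_N\|=o(\sigma_N)$. Thus $\sigma(h)\sim\sigma_N$ and (C1) holds for $|x|\ge1$. For $0<|x|<1$, apply this at $h'=|x|h$ with the multipliers $\pm1$ and $1/|x|$. □

**Remark.** For the sample mean, $\sigma(h)^2$ is a Winsorized variance, and the conditions describe the domain of attraction of the normal law. For $\nu=\delta_p$, (C1) reduces to the condition $[g(p+xh)-g(p)]/[g(p+h)-g(p)]\to x$ from Smirnov's theory of sample quantiles [17].

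**7. The norming $N^{1/2}$.** The classical asymptotic variance is $\|\kappa\|^2$ for one of two measures. If $g$ is differentiable $\nu$-a.e., then $\kappa=g'\nu$. If $\nu$ has a density $J$ that is continuous $dg$-a.e., then $\kappa=J\,dg$. In the monotone case both choices satisfy

$$\liminf_{h\downarrow0}\int f\,d(\kappa_h+\kappa_{-h})\ge2\int f\,d\kappa\tag{7.1}$$

for all continuous $f\ge0$ with compact support. This is Fatou's lemma, applied for the first choice after interchanging the $\nu$ and $dg$ integrations.

**Theorem 7.1.** *In the monotone case let $\kappa\ge0$ satisfy (7.1) and $0<\|\kappa\|<\infty$. Then*

$$N^{1/2}(T_N-a_N)\to_dN(0,\|\kappa\|^2)\quad\text{for some constants }a_N$$

*if and only if $\|\kappa_h-\kappa\|\to0$ as $h\to0$ and the quantities in (C2) tend to 0.*

**Proof.** Sufficiency is contained in Theorem 6.1. For necessity let $\lambda_N$ be as in (5.8), and let $\varphi$ be the standard normal density. We have $p_N(t,x)\to\varphi(x)$ locally uniformly. Also $\varphi(x)\ge\int_0^My\varphi(y)1\{-y<x\le y\}\,dy$. With $h=N^{-1/2}$, (3.3) gives for $f$ as in (7.1)

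$$\int f\,d\lambda_N\ge(1-o(1))\int_0^My^2\varphi(y)\int f\,d(\kappa_{yh}+\kappa_{-yh})\,dy.$$

By Fatou's lemma,

$$\liminf_N\int f\,d\lambda_N\ge\rho_M\int f\,d\kappa,\qquad\rho_M=2\int_0^My^2\varphi(y)\,dy\uparrow1.$$

By monotone approximation, this inequality and (7.1) extend to $f(t)=\int(s\wedge t-st)\,d\kappa(s)$. For this $f$, $\int f\,d\lambda$ is the inner product of $\lambda$ and $\kappa$. The Cauchy–Schwarz inequality gives $\liminf_N\tau_N(M)\ge\rho_M\|\kappa\|$.

So (c) of Theorem 6.1 holds with $b_N=\|\kappa\|$. Hence (C1) and (C2) hold and $\sigma(h)\to\|\kappa\|$. Now $\|\kappa_{-h}-\kappa_h\|\to0$, and by (7.1) the inner product of $\kappa_h$ and $\kappa$ has lower limit at least $\|\kappa\|^2$. Therefore $\|\kappa_h-\kappa\|\to0$. □

For signed weights we have the following, which also covers centering at $\mu_N$.

**Corollary 7.1.** *Suppose that, as $h\to0$, $\kappa_h\to\kappa\neq0$ vaguely and $\|\kappa_h^*\|$ stays bounded. Suppose also that the quantities in (C2) tend to 0 and that*

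$$\lim_{\epsilon\downarrow0}\limsup_{h\to0}\|1\{v<\epsilon\}\kappa_h^*\|=0.\tag{7.2}$$

*Then $N^{1/2}(T_N-a_N)\to_dN(0,\|\kappa\|^2)$ with $a_N$ as in (4.1). If (7.2) holds with $\int_{v<\epsilon}v^{1/2}d\kappa_h^*$ in place of the norm, then $\mu_N$ may replace $a_N$.*

**Proof.** By (3.2) the variations of $\kappa_h$ are locally bounded, and $\||\kappa|\|<\infty$ by lower semicontinuity. The kernel (3.1) is continuous, so $\|f\cdot(\kappa_h-\kappa)\|\to0$ for every continuous cutoff $f$ with compact support. With (7.2) this gives $\|\kappa_h-\kappa\|\to0$, and Theorem 6.1(ii) applies.

For the last assertion we show that $ES_N\to0$. Now $\sup_h\int v^{1/2}d\kappa_h^*<\infty$. By (4.2) and the dyadic decomposition used for (4.3), $E(S_N-S_N(M))$ is uniformly small for large $M$. By (3.3), (3.4) and the hypothesis, inserting a continuous cutoff $f(t)$ equal to 1 on $\{v\ge\epsilon\}$ changes $ES_N(M)$ by little when $\epsilon$ is small.

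On the support of $f$, $E\chi(Z_N(t),x)$ converges uniformly to $p(x)=1-\Phi(x)-1\{x\le0\}$, where $\Phi$ is the standard normal df. Approximate $p$ by step functions and use (3.3). The remaining integral tends to $\int fv^{1/2}d\kappa\int_{-M}^Mp(x)\,dx=0$. □

**8. Examples.** In each example $c_{N1}=c_{NN}=0$.

**Example 8.1** (two singular measures). Let $\alpha_k\in\{0,1\}$ and $\beta_k\in\{0,2\}$ be independent fair digits. Let $\nu$ be the law of $s=\frac12+\sum_{k\ge1}\alpha_k4^{-k}$, and let $dg$ be the law of $t=\frac56-\sum_{k\ge1}\beta_k4^{-k}$.

Then $s-t+\frac13$ is uniform on $[0,1]$. Since $\frac13=0.111\ldots$ in base 4, $s-t\to0$ forces $t\to\frac56$. Hence $\kappa_h\to\delta_{5/6}$, and Corollary 7.1 gives

$$N^{1/2}\Big(T_N-\int g\,d\nu\Big)\to_dN(0,5/36).$$

The two supports meet only at $\frac56$, and neither measure has atoms. So $g'=0$ $\nu$-a.e. and $\Psi'=0$ $dg$-a.e. Both classical variance formulas give 0, which is wrong.

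**Example 8.2** (an interior singularity). Let $\nu$ and $dg$ both have density $|t-\frac12|^{-1/2}$, and put $u=t-\frac12$. On $\{|u|\ge|h|,\ v\ge4h^2\}$ the density of $\kappa_h$ is $|u|^{-1}(1+O(|h/u|))$, and its remaining mass is bounded. Thus $\kappa_h/(2\log(1/|h|))$ tends to $\delta_{1/2}$ in norm. Conditions (C1) and (C2) hold, and

$$N^{1/2}(T_N-a_N)/\log N\to_dN(0,\tfrac14).$$

**Example 8.3** (normality without linearity). Let $t_j=\ell^{-1}(-2j)$ and $\nu=\sum_{j\ge1}v(t_j)^{-1/2}\delta_{t_j}$. Let $dg$ be Lebesgue measure on $\bigcup_j[t_j,3t_j/2]$. Then $\kappa_h=0$ for all $h>0$, so $T_N$ is not linearly normal.

Put $\xi_j=N^{1/2}(F_N^{-1}(t_j)-t_j)/v(t_j)^{1/2}$ for the $n\sim\frac12\log N$ indices with $t_j>1/N$. The $j$th term of $N^{1/2}(T_N-\mu_N)$ differs from $(\xi_j)_+$ by at most $C\xi_j^2/(Nt_j)^{1/2}$, and $E\xi_j^2$ is bounded. By the quantile form of (5.1),

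$$N^{1/2}(T_N-\mu_N)=\sum_{j\le n}(\zeta_j)_++O_p(1),$$

where $\zeta_j$ is a stationary standard Gaussian sequence with correlations $e^{-|j-k|}$. Square-integrable functions of such a sequence obey the central limit theorem [4]. The limiting variance is positive because all the covariances are non-negative. So $T_N$ is asymptotically normal, and the restriction on $b_N$ in Theorem 6.1(c) cannot be dropped.

**9. Relation to earlier work.** Shorack [15] and Chernoff, Gastwirth and Johns [5] require a derivative of $g$ with a bound on its growth. Shorack [16], Stigler [20], Boos [3] and Mason [13] instead require a score function $J$ that is continuous at least $dg$-a.e., under various tail conditions. Finitely many point masses are often allowed where $g$ is differentiable. In the monotone case and for the weights of Section 1, Theorem 7.1 shows that any hypotheses giving the classical limit imply ours. For signed weights we do not claim that the various tail conditions are nested.

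Exact conditions were known in particular settings. These include sample quantiles [17], trimmed means and trimmed sums [19, 7], and Lipschitz score functions [12]. Beare and Kaji [1] characterize convergence of the quantile process in $L^1(0,1)$.

The closest result is that of Mason and Shorack [14]. For a sufficiently regular score function that is regularly varying at 0 and 1, they reduce asymptotic normality of $T_N$ to a domain of attraction condition on $K(X_1)$, where $dK=J\,dg$. Theorem 6.1 removes the regular variation, the local regularity, and the existence of $J$. The fixed function $K$ must then give way to the family $K_{\kappa_h}$, as Examples 8.1 and 8.2 show. Within their class Mason and Shorack prove more in one respect: they treat every normal limit and describe all subsequential limit laws.

Several of our tools are borrowed. Lemma 2.1 is a form of the standard identity used, for example, in [3]. Projection is due to Hájek [10], and Stigler [18] applied it to these statistics. Lemma 3.1(i) is the tensorization of maximal correlation [21]. The sign changes in Lemma 5.1 are the reflection principle for two samples, as in Gnedenko and Korolyuk [9], and the correlation inequality in Proposition 5.1 goes back to Harris [11].
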